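# A Quadratic Stepsize Law for the Byzantine Tolerance of Screened Decentralized ReLU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-screened decentralized learning admits a peer's model after comparing its outputs and norm with those of the receiver's own model. The analysis of one such protocol, DMTT, assumes smooth losses and bounded iterates. It bounds the damage from a surviving Byzantine weight $\delta$ by $O(\delta^2/\eta^2)$, where $\eta$ is the stepsize, which suggests that $\delta\ll\eta$ is safe. We show that for ReLU networks with unconstrained iterates the critical weight is instead quadratic in $\eta$.

We consider $N$ honest clients that train a two-hidden-layer ReLU network by clipped SGD and gossip, in exact arithmetic and without projection or weight decay. Suppose the first layer starts with a larger norm than the second. Then, for every dataset and loss, one peer with weight of order $N\eta^2$ can make the parameters diverge. It sees its neighbor's current model and returns nearby models that compute the same function. If the second hidden layer has at least two more units than the output, the peer can also impose a chosen classifier on every client, using at most one message that is not exactly equivalent.

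The order $N\eta^2$ is optimal. On a family of regression instances with synchronized minibatches, the weight needed to leave a large fixed ball is $\Theta(\max\{\Lambda,0\}N\eta^2)$ for small $N\eta^2$ and $\Lambda\neq0$. Here $\Lambda$ is the minibatch noise minus an explicit heterogeneity term that depends on the topology. Below this weight, training stays accurate forever under every attack that passes the norm gate.

## I. Introduction

In decentralized federated learning (DFL), each device averages its model with models received from its neighbors. No server vets these messages, so the device needs a reference of its own, and the natural reference is the model it already holds.

DMTT, proposed by Vaishnav et al. [1] on top of MURMURA [2], works this way. A peer must report the topology credibly, its validation score must reach a fixed fraction of the receiver's score, and its norm must not exceed a fixed multiple of the receiver's norm. Proposition 1 of [1] bounds the effect of the Byzantine weight $\delta$ that survives these gates. The leading term is of order $\delta^2R^2/\eta^2$, where $R$ is an assumed bound on all honest iterates.

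However, the norm gate does not supply $R$, because every accepted message changes the reference for the next one. This matters for ReLU networks, which can scale one layer up and the next layer down without changing their outputs. A validation test cannot see this motion. Gradients are orthogonal to it, so training resists it only at second order in the stepsize.

We determine how much Byzantine weight this second-order resistance can absorb. Table I summarizes the answer.

**Table I. Scale of the critical Byzantine weight**

| Setting | Scale | Result |
|---|---|---|
| Smooth loss, bounded iterates | Residual $\delta^2/\eta^2$, which is attained | [1], Proposition 1 below |
| Unconstrained ReLU network, unbalanced start, any data | $O(N\eta^2)$ | Theorems 1 and 2 |
| Instances of Section V-C, noise dominant | $\Theta(\Lambda N\eta^2)$ | Theorem 3(a), (b) |
| The same instances, heterogeneity dominant | Iterates leave the ball with no attack | Theorem 3(c) |

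**Contributions.**

1. **A limit that holds for all data.** With consensus rate $p$ and a positive initial layer imbalance, a weight of order $N\eta^2/p$ at one client per round makes clipped SGD diverge, provided $N\eta^2/p^2$ is small.
2. **Takeover at the same weight.** Under a mild width condition, the adversary then controls every client's predictions. All messages lie within any prescribed relative distance of the receiver's model, and all but one compute exactly its function.
3. **A matching guarantee.** On an explicit family of instances, minibatch noise defeats all attacks of smaller order for all time. The critical weight for leaving a fixed ball is found up to constants that do not depend on the topology, noise or heterogeneity.
4. **Tightness of the bounded-domain analysis.** Under the assumptions of [1], its residual is attained by messages with the receiver's exact output and norm.

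## II. Related Work

*Screening and Byzantine error bounds.* MURMURA [2], BALANCE [3] and UBAR [4] judge peers using the receiver's data or model. ClippedGossip [5] and later work [6] bound Byzantine influence in terms of edge weights and connectivity. Recent lower bounds give error floors for robust distributed SGD [7] and for decentralized label poisoning [8]. These results concern smooth objectives. They do not describe a stepsize-dependent weight at which ReLU training fails.

*Attacks on averaging.* Model replacement [9] and state override [10] solve the averaging equation for a malicious message, as our last two moves do. Their messages need not preserve the receiver's function. Raynal et al. [10] also observe that an attacker can inflate an adaptive clipping radius. The closest attacks we know are model shuffling [11] and PaRaMS [12], which show experimentally that function-preserving permutations and rescalings can spoil an average. That idea is theirs. Attacks that create dead ReLU units appear in [13], and the extra symmetries of ReLU networks are studied in [14].

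*Conservation laws and implicit regularization.* Gradient flow conserves layer imbalance [15], and discrete steps break this law [16]. Gradient noise moves SGD along a manifold of minimizers [17], [18] and tends to balance layers [19]. Our drift calculation uses a projection onto that manifold, in the spirit of [18], and a second-order expansion over an epoch, as in [20]. Related expansions exist for decentralized SGD [21] and federated averaging [22].

We connect these lines by treating the broken conservation law as a defense and measuring its strength. To our knowledge, neither side of the resulting threshold was known.

## III. Problem Formulation

### A. System and Communication Model

There are $N\ge1$ honest clients with common initial model $\theta^0$. In round $t$, client $i$ trains locally to obtain $\theta_i^{t+1/2}$. One client $i_t$, which may vary with mobility, also receives a Byzantine message $z^t$. Aggregation gives

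$$
\theta_i^{t+1}=\sum_j w_{ij}^t\theta_j^{t+1/2}+\mathbf 1\{i=i_t\}\,a^t,\qquad a^t=\delta_t\big(z^t-\theta_{i_t}^{t+1/2}\big). \tag{1}
$$

The Byzantine weight is taken from the receiver's self-weight, and $0\le\delta_t\le\min\{1/2,w^t_{i_ti_t}\}$. As in [1], we treat this weight as a parameter. We write $\bar\theta$ for the honest average and $J=\mathbf 1\mathbf 1^\top/N$. All norms are Euclidean or Frobenius.

### B. Local Model

Inputs lie in a bounded set $\mathcal X\subset\mathbb R^n$. With $\tilde x=(x,1)$ and $\theta=(A,B,b,C,c)$, the network is

$$
f_\theta(x)=C[y(x)]_++c,\qquad y(x)=B[A\tilde x]_++b .
$$

It has hidden widths $m_1$ and $m$, and $K$ outputs. Second-layer unit $j$ consists of the row $B_j$, the bias $b_j$ and the column $C_j$.

*Rescaling* a hidden unit by $u>0$ multiplies its incoming weights and bias by $u$ and divides its outgoing weights by $u$. Rescalings and permutations of units preserve $f_\theta$. The *imbalance* is

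$$
Q(\theta)=\|A\|^2-\|B\|^2,\qquad q=Q(\theta^0).
$$

### C. Adversary Model

The adversary knows $\theta^0$ and the protocol constants. It learns $\delta_t$ and $\theta=\theta_{i_t}^{t+1/2}$ before replying, and it needs no data. Fix $\gamma\in(0,1]$. A message $z$ is an *$\varepsilon$-copy* if

$$
\|z-\theta\|\le\gamma\|\theta\|\qquad\text{and}\qquad \sup_{x\in\mathcal X}\|f_z(x)-f_\theta(x)\|\le\varepsilon. \tag{2}
$$

It is an *exact copy* if $\varepsilon=0$. The *echo* $z=\theta$ is an exact copy and has no effect on (1).

An exact copy has the receiver's own validation accuracy and evidential uncertainty, and at most $1+\gamma$ times its norm. A peer that sends exact copies and reports its links truthfully therefore gives the gates of DMTT no reason to reject it.

## IV. The Attack

### A. The Ratchet

Given $0<\beta\le\gamma\delta_t$, the *ratchet of strength $\beta$* answers $\theta=(A,B,b,C,c)$ with

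$$
z=(uA,\;B/u,\;b,\;C,\;c),\qquad u=1+\beta/\delta_t.
$$

This is an exact copy, and it injects

$$
a^t=(\beta A,\,-\beta'B,\,0,\,0,\,0),\qquad \beta'=\beta/u\in[\beta/2,\beta]. \tag{3}
$$

The ratchet raises $Q(\bar\theta)$ by an amount of order $\beta/N$ per round. Training can lower it only by an amount of order $\eta^2$.

### B. From Divergence to Control

Once one block of parameters is large, the distance test in (2) permits large changes in the other blocks. Algorithm 1 uses this repeatedly. Appendix B specifies each message.

**Algorithm 1: Takeover**

1. Run the ratchet until the first layer dominates the norm.
2. Enlarge one second-layer bias, and spread its sign by permuting units.
3. Rescale both hidden layers until the biases determine which second-layer units are active.
4. If these units are all active, use their linear dependence to switch them all off.
5. Load the target's output weights behind the inactive layer, and then load its hidden layers.

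## V. Threshold Analysis and Byzantine Bounds

All proofs are in the appendix.

### A. Standing assumptions

**Assumption 1: Clipped SGD.** Each client takes $E$ local steps per round, each of length at most $\eta G$. Each step is a scalar multiple of the backpropagated gradient of a loss that depends on $\theta$ only through network outputs. Dropout is allowed. We write $s=E\eta G$.

**Assumption 2: Honest mixing.** Each $W^t=[w_{ij}^t]$ is nonnegative and doubly stochastic. For some $p\in(0,1]$, we have $\|(W^t-J)X\|^2\le(1-p)\|X\|^2$ whenever $\mathbf 1^\top X=0$.

Assumption 2 is Assumptions 3 and 4 of [1], and clipping is one of the ways [1] proposes to meet its Assumption 6. We do not impose its smoothness or bounded-domain assumptions.

### B. A limit for every dataset

**Theorem 1 (Divergence).** *Suppose Assumptions 1 and 2 hold, $q>0$, and $\delta_t\ge\delta>0$ for all $t$. If*

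$$
\beta:=\min\Big\{\gamma\delta,\frac p{64}\Big\}\;\ge\;\frac{128\,Ns^2}{p\,q}, \tag{4}
$$

*then under the ratchet of strength $\beta$, on every sample path,*

$$
\|\bar\theta^{t+1/2}\|^2\ge Q(\bar\theta^{t+1/2})\ge\frac q2\Big(1+\frac{\beta}{3N}\Big)^t\qquad(t\ge0).
$$

**Theorem 2 (Takeover).** *Assume the hypotheses of Theorem 1 and $m\ge K+2$. Let $f^\star$ be computed by a network with hidden widths $m_1$ and $m-2$. For every sufficiently small $\varepsilon>0$, there is an attack of $O(\log^2(1/\varepsilon))$ rounds with the following properties.*

1. *One message is an $\varepsilon$-copy, and all others are exact copies.*
2. *For some $S>0$, throughout the next $1/\varepsilon$ rounds and with no further Byzantine influence,*
$$
\max_i\ \sup_{x\in\mathcal X}\big\|S^{-3}f_{\theta_i^{t+1/2}}(x)-f^\star(x)\big\|\le\varepsilon .
$$

*The constants depend on $N,p,s,\gamma,\delta,\theta^0,\mathcal X$ and the target network, but not on the data or losses.*

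*Remark 1 (Interpretation).* Every client predicts the class chosen by $f^\star$ wherever its logit margin exceeds $2\varepsilon$. A constant target with a unique top class gives chance accuracy on balanced classes. The inexact message is needed only if every second-layer bias is below $\varepsilon^2$ in magnitude in one particular round.

*Remark 2 (Scale).* The case $N=p=1$ describes a client whose collaborators are all Byzantine. With the self-weight $1/2$ of [1] and $\gamma\ge1/32$, condition (4) reads $s^2\le q/8192$. For hidden widths 256 and 128, He initialization gives $q\approx256$, so $s\le0.17$ suffices. At $\eta=0.01$ with unit clipping, this covers up to 17 local steps.

### C. The matching guarantee

Fix a finite sample in $\mathcal X$, and let $\phi(\theta)$ stack the outputs on it. Call $\theta^0$ *regular* if its coordinates and its preactivations on the sample are all nonzero, and $\ker D\phi(\theta^0)$ consists exactly of the infinitesimal rescalings. Lemma 2 constructs regular points with $q>0$ whenever $m_1\le n$, which covers the layer sizes in [1].

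Let $\theta^0$ be regular and let $\mathcal M$ be its orbit under rescalings. Put

$$
F=\tfrac12\|\phi-\phi(\theta^0)\|^2,\qquad \psi=\langle\zeta,\phi\rangle,\qquad V=\tfrac12\|\nabla\psi\|^2,
$$

where $\zeta$ is chosen so that $\nabla\psi(\theta^0)$ has no zero coordinate. Up to a constant, $F+\chi\psi$ is the squared loss with labels $\phi(\theta^0)-\chi\zeta$.

In every round, client $i$ takes one gradient step on $F+(\tau_i+\sigma)\psi$ and then one on $F+(\tau_i-\sigma)\psi$. The stepsize is $\eta$ and gradients are clipped at $G$. Here $\sigma\in[0,1]$ measures minibatch noise, and $\tau\in[-1,1]^N$ with $\sum_i\tau_i=0$ measures heterogeneity. The mixing matrix is any fixed $W$ satisfying Assumption 2. Define

$$
\Lambda=\sigma^2-\frac1N\Big(\|\tau\|^2+4\sum_{k\ge1}\tau^\top W^k\tau\Big). \tag{5}
$$

**Theorem 3 (Critical weight).** *For every sufficiently large $R$ there are $\kappa_1,\kappa_2,G_0>0$, depending only on $\theta^0$, the sample, $\zeta$ and $R$, with the following property. Let $G\ge G_0$ and $\Lambda\ne0$. Let $N\eta^2$ be sufficiently small in terms of the same data, $p$ and $|\Lambda|$.*

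*(a) Suppose $\Lambda>0$ and $\gamma\delta_t\le\kappa_1\Lambda N\eta^2$ for all $t$. Under arbitrary messages satisfying $\|z-\theta\|\le\gamma\|\theta\|$, for all $i$ and $t$,*
$$
\|\theta_i^t\|\le R,\qquad \sup_{x\in\mathcal X}\|f_{\theta_i^t}(x)-f_{\theta^0}(x)\|=O(\sqrt N\eta).
$$

*(b) Suppose $\Lambda>0$ and $\gamma\delta_t\ge\kappa_2\Lambda N\eta^2$ for all $t$. Then a ratchet drives $\|\bar\theta^t\|$ above $R$.*

*(c) Suppose $\Lambda<0$ and $\theta^0$ is not the unique minimizer of $V$ on $\mathcal M$. Then $\|\bar\theta^t\|$ exceeds $R$ at some time with no attack.*

Part (a) does not use $\gamma\le1$. It therefore covers every message that passes a norm gate of ratio $\kappa_{\rm norm}$, by taking $\gamma=1+\kappa_{\rm norm}$.

**Corollary 1 (The order $N\eta^2$ is sharp).** *In the setting of Theorem 3, let $\Lambda>0$, $q>0$ and $m\ge K+2$, and fix a finite $G\ge G_0$. Let the Byzantine weight be a constant $\delta$. For sufficiently small $N\eta^2$:*

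- *If $\delta\le(\kappa_1\Lambda/\gamma)\,N\eta^2$, all outputs stay within $O(\sqrt N\eta)$ of $f_{\theta^0}$ forever.*
- *If $\delta\ge(512G^2/(\gamma pq))\,N\eta^2$, the takeover of Theorem 2 succeeds.*

*Remark 3 (Why screening for compatibility helps).* For $W=(1-h)I+hJ$ with $0<h\le1$, formula (5) becomes

$$
\Lambda=\sigma^2-\frac{4-3h}{h}\cdot\frac{\|\tau\|^2}{N}.
$$

Minibatch noise pulls the layers back toward a fixed balance, while persistent differences between clients push them away from it. Weak connectivity amplifies the second effect. In Corollary 1 of [1], lowering heterogeneity improves a convergence bound gradually. On these instances it decides whether a restoring force exists at all.

### D. Tightness on a bounded domain

**Proposition 1.** *Let $0<\eta\le1/24$ and $0<\delta\le\eta/6$. There is a one-client instance with a $1$-smooth loss, exact gradients bounded by $1$, and iterates bounded by $R=\pi$, with the following property. Byzantine messages of weight $\delta$, each having exactly the receiver's output and norm, force*
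$$
\lim_{t\to\infty}|F'(\theta^t)|^2\ge\delta^2R^2/\eta^2 .
$$

Thus stricter comparisons of outputs and norms cannot improve the order of the residual in [1].

## VI. Conclusions and Future Work

When a screen compares a message only with the receiver's outputs and relative scale, the Byzantine weight that unconstrained ReLU training can absorb is at most quadratic in the stepsize, under the hypotheses of Theorem 1. Synchronized minibatch noise attains this order. The linear scale suggested by [1] therefore needs an additional mechanism that controls the iterates.

The results have limits. Theorem 2 uses very large parameters in exact arithmetic, and we ran no experiments. An absolute norm cap stops the divergence on which it relies. Assumption 2 keeps honest clients mixing throughout, whereas a deployed screen might isolate a damaged honest client.

It remains open whether the factor $1/p$ in (4) is necessary. Further questions are how the threshold depends on $N$ under independently sampled minibatches, and what replaces it for adaptive optimizers, weight decay or normalization layers.

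## Appendix A. Proof of Theorem 1 (Divergence)

In this appendix all vectors are restricted to the blocks $(A,B)$. The *disagreement* is $D=(\sum_i\|\theta_i-\bar\theta\|^2)^{1/2}$. Honest mixing multiplies it by at most $1-p/2$, and local training adds at most $\sqrt Ns$.

**Lemma 1 (Approximate conservation).** *One round of local training, started at disagreement $D$, lowers $Q(\bar\theta)$ by at most $2s^2+2sD/\sqrt N$.*

*Proof.* Write $Q(\theta,\theta')=\langle A,A'\rangle-\langle B,B'\rangle$. The ReLU satisfies $r\cdot[r]_+'=[r]_+$ under any convention at zero. The chain rule then gives $\langle A,\nabla_A\ell\rangle=\langle B,\nabla_B\ell\rangle$, the identity of [15]. So each step is $Q$-orthogonal to the point where it starts.

Step $k$, counted from zero, starts within $k\eta G$ of $\theta_i$. The total displacement $\Delta_i$ therefore satisfies $|Q(\theta_i,\Delta_i)|\le\sum_{k<E}k(\eta G)^2\le s^2/2$. Now

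$$
Q(\bar\theta+\bar\Delta)-Q(\bar\theta)=\frac2N\sum_iQ(\theta_i,\Delta_i)+\frac2N\sum_iQ(\bar\theta-\theta_i,\Delta_i)+Q(\bar\Delta).
$$

The three terms are at least $-s^2$, $-2sD/\sqrt N$ and $-s^2$. ∎

Let $Q_t$, $r_t$ and $D_t$ be the imbalance of the average, the norm of the average and the disagreement at time $t+1/2$. Put $\varrho=\sqrt{\beta/p}\le1/8$. We prove by induction that

$$
Q_t\ge\tfrac q2\big(1+\tfrac\beta{3N}\big)^t,\qquad D_t\le\varrho r_t. \tag{6}
$$

Whenever $Q_t\ge q/2$, the inequality $r_t^2\ge Q_t$ and (4) give

$$
\sqrt Ns\le\varrho p\,r_t/8. \tag{7}
$$

Lemma 1 gives $Q_0\ge q-2s^2\ge q/2$, and then $D_0\le\sqrt Ns\le\varrho r_0$. Assume (6) at time $t$ and write $r=r_t$.

*Step 1: Gain from the ratchet.* The receiver is within $r/8$ of the average, so $\|a^t\|\le9\beta r/8$. By (3) and $\beta\le1/64$, aggregation raises $Q(\bar\theta)$ by at least

$$
\frac{2\beta}N\Big(\frac{r^2}2-\frac{r^2}8\Big)-\Big(\frac{9\beta r}{8N}\Big)^2\ge0.73\,\frac{\beta r^2}N .
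$$

*Step 2: Disagreement.* We have $\beta=\varrho^2p\le\varrho p/8$. Both before and after the next local training, the disagreement is at most

$$
(1-\tfrac p2)\varrho r+\tfrac98\beta r+\sqrt Ns\le(1-\tfrac{15p}{64})\varrho r .
$$

The average moves by at most $9\beta r/8+s\le17pr/512$. Hence $D_{t+1}\le\varrho r_{t+1}$.

*Step 3: Loss from training.* By Lemma 1 and (7), training removes at most

$$
2s^2+\frac{2s\varrho r}{\sqrt N}\le\Big(\frac1{32}+\frac14\Big)\frac{\beta r^2}N .
$$

Thus $Q_{t+1}-Q_t\ge\beta r^2/(3N)\ge\beta Q_t/(3N)$, which closes the induction. ∎

## Appendix B. Proof of Theorem 2 (Takeover)

Set $M=1/\varepsilon$, assumed large. Asymptotic constants do not depend on $M$. Disagreement now refers to all blocks, and "unit" means a second-layer unit.

*Step 0: Reduction to one model.* Call the network *settled* if its disagreement after local training is at most $D_*=1+2\sqrt Ns/p$. Under echoes, $D_{t+1}\le(1-p/2)D_t+\sqrt Ns$. So the network settles within $O(\log(2+D))$ rounds and stays settled.

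A *move* starts in a settled network with observed model $\theta$. The adversary sends $z$ and then echoes long enough to guarantee settling. If the move takes $T$ rounds, the next observed model is

$$
\theta'=(1-\alpha)\theta+\alpha z+e,\qquad \alpha=\delta_t/N\in[\alpha_0,1/2],\qquad\|e\|\le2D_*+Ts, \tag{8}
$$

where $\alpha_0=\delta/N$. This holds because honest mixing preserves the average, and both observations are within $D_*$ of the respective averages.

The attack sends $O(\log M)$ messages other than echoes. Each at most doubles the largest honest norm, and training adds at most $s$ per round. Hence all norms are $M^{O(1)}$ and every move takes $O(\log M)$ rounds. The errors of all moves together have norm at most $O(\log^2M)\le\nu:=\sqrt M$. The move counts below use only the bound $\nu$ on earlier errors, so these estimates follow by induction on the moves.

A unit is *on* if $y_j>0$ throughout $\mathcal X$, and *off* if $y_j<0$ throughout $\mathcal X$. We use three facts.

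- **Locking.** Suppose $Z\ge M$, $\|A\|,\|B_j\|=O(Z)$ and $|b_j|=\Omega(MZ^2)$. Since $B_j[A\tilde x]_+=O(Z^2)$, unit $j$ is on or off according to the sign of $b_j$. It remains so under perturbations of size $O(M)$.
- **Spreading.** Send a cyclic shift of $k$ chosen units, $k-1$ times. Up to error $\nu$, their biases are multiplied by $\prod_l((1-\alpha_l)I+\alpha_l\Sigma)$, where $\Sigma$ is the cyclic shift. This matrix is stochastic with all entries at least $\alpha_0^{k-1}$. Suppose one bias exceeds the others and $\nu$ in magnitude by a factor $\Omega(M)$. Then all $k$ biases acquire its sign and order of magnitude. The rows $B_j$ and columns $C_j$ undergo the same averaging.
- **Lowering.** If unit $j$ is off and $b_j\le-M$, multiplying $b_j$ alone by $1+\gamma$ gives an exact copy. In $O(\log M)$ such moves, $b_j$ reaches any lower level $-M^{O(1)}$, with overshoot by a factor of at most 2.

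*Step 1: Ratchet.* Apply Theorem 1 for $O(\log M)$ rounds, until $Q(\bar\theta)\ge M^{12}$, and let the network settle. By (1) and (3), the blocks other than $A$ are aggregated with nonnegative coefficients of sum at most one. Their norms therefore grow by at most $s$ per round. We obtain

$$
\|A\|\ge2M^5,\qquad\|(B,b,C,c)\|=O(\log M).
$$

Until the last move, $A$ is changed only by errors and by factors of at least one, so $\|A\|\ge M^5$.

*Step 2: Seed the biases.* Label the units so that $|b_1|$ is largest. Build a message from $\theta$ as follows. If $|b_1|<M^{-2}$, first replace $b_1$ by $-M^{-2}$. This changes the outputs by $O(M^{-2}\log M)\le\varepsilon$, and it is the only inexact operation in the attack. Then rescale unit 1 by $M^4$.

After this move, $|b_1|=\Omega(M^2)$ and the other biases are $O(\nu)$. Spread over all $m$ units. All biases now have one sign and magnitude at least $M$. Every message in this step is within $O(M^4\log M)$ of the observed model, so (2) holds.

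*Step 3: Saturate.* Let $S$ be the current norm and $u=\sqrt{1+\gamma}$. Repeatedly send the exact copy

$$
(uA,\;uB,\;u^2b,\;u^{-2}C,\;c).
$$

Let $\mu=\prod_l(1+\alpha_l(u-1))$ and $\mu'=\prod_l(1+\alpha_l(u^2-1))$ over these moves. By (8), $\|A\|,\|B\|\le2S\mu$. Each bias keeps its sign and has magnitude at least $\mu'M/2$. The identity

$$
1+\alpha(u^2-1)-\big(1+\alpha(u-1)\big)^2=\alpha(1-\alpha)(u-1)^2
$$

shows that $\mu'/\mu^2$ grows geometrically. After $O(\log M)$ moves it exceeds $S^2$. Locking with $Z=S\mu$ then shows that all units are on or all are off. In the second case, go to Step 5.

*Step 4: Switch off an active layer.* Reset $S$ to the current norm. Repeatedly rescale unit 1 by $1+\gamma$ until $b_1\ge2S^4$. Units $2,\dots,m$ remain on, and all parameters other than $B_1,b_1$ remain $O(S)$. Changes of size $O(S^3)$ now pass the distance test.

Since $m-1>K$, there is a nontrivial relation $\sum_{k\ge2}\lambda_kC_k=0$. Normalize it so that $\lambda_j=1=\max_k|\lambda_k|$. Let $Y=\sup_{\mathcal X}y_j=O(S^2)$. Send the model with

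$$
(B_k',b_k')=(B_k-\lambda_kB_j,\;b_k-\lambda_kb_j+Y)\quad(k\ne1,j),
$$

$$
(B_j',b_j')=(0,-S^3),\qquad c'=c-Y\sum_{k\ne1,j}C_k,
$$

and all other parameters unchanged. In this message unit $j$ is off. For $k\neq1,j$ we have $y_k'=y_k-\lambda_ky_j+Y\ge y_k>0$. Moreover,

$$
\sum_{k\ne1,j}C_ky_k'+c'=\sum_{k\ge2}C_ky_k+c .
$$

So the message is an exact copy.

After the move, $b_j=-\Theta(S^3)$, while $b_k=O(S^2)$ for $k\ne1,j$ and $\|B_k\|=O(S)$ for $k\ge2$. Spread over units $2,\dots,m$. By locking, they are all off.

It remains to switch off unit 1. Reset $S$ to the current norm. Lower $b_2$ to $-\Theta(S^3)$, lower $b_3$ below $-S^4$, and send the model with units 1 and 2 exchanged. Its distance from $\theta$ is $O(S^3)$, so it is an exact copy. Afterwards $b_1,b_2=-\Theta(S^3)$ and $A,B=O(S)$. All units are now locked off.

*Step 5: Load the target.* Represent the output bias of $f^\star$ by an extra constant unit. This gives parameters $(A^\star,B^\star,b^\star,C^\star,0)$ with $m-1$ units. Reset $S$ to the current norm, so that $S\ge M^5$, and lower $b_m$ below $-2S^3$. Changes of size $O(S^2)$ now pass the distance test.

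Since all units are off, $f_\theta\equiv c$ on $\mathcal X$, whatever $C$ is. Use one move that changes only $C$, chosen from (8) so that $C$ becomes $S(C^\star,0)$ up to error.

In the last message set $C'=0$ and keep $c$. This message computes the constant $c$ whatever its hidden layers are. Keep $B_m$ and $b_m$, and choose the other hidden parameters so that (8) yields, up to error,

$$
A=SA^\star,\qquad (B_j,b_j)=\frac{(SB_j^\star,\;S^2b_j^\star)}{1-\alpha},\qquad C_j=(1-\alpha)SC_j^\star\qquad(j<m).
$$

Both messages are within $O(S^2)$ of the observed model, so both are exact copies.

For $M$ further rounds, every honest model stays within $O(M)$ of this point. Unit $m$ stays off by locking, and $c=O(S)$. By homogeneity,

$$
S^{-3}f_{(A,B,b,C,c)}=f_{(A/S,\;B/S,\;b/S^2,\;C/S,\;c/S^3)}.
$$

After unit $m$ is deleted, the parameter on the right is within $O(M/S)=O(M^{-4})$ of a bounded parameter that computes $f^\star$. The network is locally Lipschitz in its parameters, uniformly on $\mathcal X$, so the error is at most $\varepsilon$. The attack used $O(\log M)$ moves of $O(\log M)$ rounds each. ∎

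## Appendix C. Proof of Theorem 3 (Critical weight)

**Lemma 2 (Regular points).** *If $m_1\le n$, there are a finite sample in $\mathbb R^n$ and a regular $\theta^0$ with $q>0$. For every regular point, a suitable $\zeta$ exists and $\mathcal M$ is a closed embedded manifold. Moreover, $V|_{\mathcal M}$ has compact sublevel sets, and its only critical point is its minimizer.*

*Proof.* *Existence.* Take first-layer outputs $[x_k]_+$ for $k\le m_1$, and let $\Sigma=\sum_k[x_k]_+$. Set $y_1=1-\Sigma$ and $y_j=\Sigma-j$ for $j\ge2$. Let all entries of $C$ be one. Sample $n+1$ affinely independent points from each nonempty open activation region. The variation $\dot f$ induced by a kernel vector $\dot\theta$ is affine on each region, so it vanishes on all of them.

After subtracting infinitesimal rescalings, we may assume that $\dot A_{kk}=0$ for all $k$ and that the first row of $\dot C$ is zero. The region $1<\Sigma<2$ gives $\dot c=0$. Now consider the first output.

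- Where all first-layer units are inactive, we get $\dot b_1=0$.
- Where only first-layer unit $k$ is active and $\Sigma<1$, we get $\dot B_{1k}x_k-\dot A_k\tilde x=0$. Hence $\dot B_{1k}=0$ and $\dot A_k=0$.
- Where all first-layer units are active and $j<\Sigma<j+1$, we get $\dot B_j=0$ and $\dot b_j=0$, successively for $j=2,\dots,m$.

The other outputs on the same regions then give $\dot C=0$. So the kernel consists of rescalings.

A small perturbation makes all coordinates nonzero. It cannot lower the rank, and the $m_1+m$ independent rescaling directions remain in the kernel. The perturbed point is therefore regular. Rescaling its first layer makes $q>0$ and preserves regularity.

*Choice of $\zeta$.* At a regular point, every nonzero rescaling direction has at least two nonzero coordinates. So no column of $D\phi$ vanishes, and a generic $\zeta$ works.

*Geometry.* Let $T_\xi$ be the diagonal map that rescales the hidden units by $e^{\xi_k}$ in the first layer and $e^{\xi_j'}$ in the second. It multiplies $A_k$, $B_{jk}$, $b_j$ and $C_j$ by $e^{\xi_k}$, $e^{\xi_j'-\xi_k}$, $e^{\xi'_j}$ and $e^{-\xi_j'}$, respectively.

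If $v$ has no zero coordinate, then $\xi\mapsto\|T_\xi v\|^2$ is strictly convex. Its sublevel sets are compact, since upper bounds on all these exponents bound $\xi$. Taking $v=\theta^0$ shows that the injective immersion $\xi\mapsto T_\xi\theta^0$ is proper. Finally, $\psi\circ T_\xi=\psi$ implies

$$
V(T_\xi\theta^0)=\tfrac12\|T_{-\xi}\nabla\psi(\theta^0)\|^2,
$$

which proves the claims about $V$. ∎

Let $\mathcal K=\{P\in\mathcal M:\|P\|\le R+1\}$. On a small compact neighborhood of $\mathcal K$, the activation pattern on the sample is constant, so $\phi$ is polynomial. The nearest-point projection $\pi$ onto $\mathcal M$ is also smooth there. Choose $G_0$ so that clipping is inactive on this neighborhood. Put $P_t=\pi(\bar\theta^t)$, and let $\Pi$ be the orthogonal projection onto the tangent space at $P_t$.

**Lemma 3 (Slow drift).** *Fix $\lambda>0$ and suppose $\|a^t\|\le\lambda N\eta^2\|\theta_{i_t}^{t+1/2}\|$ in every round. Let $N\eta^2$ be sufficiently small. Up to and including the first exit of $P_t$ from $\mathcal K$, we have $\max_i\|\theta_i^t-P_t\|=O(\sqrt N\eta)$. Before that exit,*

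$$
P_{t+1}-P_t=-\eta^2\Lambda\,\Pi\nabla V(P_t)+\frac{\Pi a^t}N+O(\eta^2\epsilon_t),\qquad \epsilon_t=(1-\tfrac p2)^t+\sqrt N\eta. \tag{9}
$$

*The constants depend only on $\theta^0$, the sample, $\zeta$, $R$, $p$ and $\lambda$.*

*Proof.* Write $r=\bar\theta^t-P_t$, $u_i=\theta_i^t-\bar\theta^t$ and $d_i=r+u_i$. For a family of vectors, let $|u|=(N^{-1}\sum_i\|u_i\|^2)^{1/2}$. At $P_t$, put

$$
v=\nabla\psi,\qquad H=\nabla^2\psi,\qquad \Gamma=\nabla^2F=D\phi^\top D\phi .
$$

Then $Hv=\nabla V$. Regularity is preserved along $\mathcal M$, so $\ker\Gamma$ is the tangent space. On the normal space, $\Gamma\succeq\mu I$ for some $\mu>0$ that is uniform on $\mathcal K$.

*Step 1: Expansion.* While the iterates lie in the chosen neighborhood, local training moves each client by $O(\eta)$. The attack contributes $\|a^t\|/\sqrt N=O(\sqrt N\eta^2)$ to $|u|$. Assumption 2 therefore gives $|u|=O(\eta)$. Taylor expansion of the two local steps gives

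$$
\begin{aligned}
\theta_i^{t+1/2}-\theta_i^t={}&-2\eta\Gamma d_i-2\eta\tau_i(v+Hd_i)\\
&+\eta^2(\tau_i+\sigma)\big(\Gamma+(\tau_i-\sigma)H\big)v+O(\eta\|d_i\|^2+\eta^3).
\end{aligned} \tag{10}
$$

Average over $i$ and use $\sum_i\tau_i=0$ and $\sum_iu_i=0$:

$$
\begin{aligned}
\bar\theta^{t+1}-\bar\theta^t={}&\Gamma(-2\eta r+\eta^2\sigma v)-\frac{2\eta}N\sum_i\tau_iHu_i\\
&+\eta^2\Big(\frac{\|\tau\|^2}N-\sigma^2\Big)Hv+\frac{a^t}N+O(\eta\|r\|^2+\eta^3).
\end{aligned} \tag{11}
$$

*Step 2: Distance from the orbit.* The vector $r$ is normal to $\mathcal M$. While $\|r\|$ is below a small constant, (11) gives

$$
\|r_{t+1}\|\le\|\bar\theta^{t+1}-P_t\|\le(1-\mu\eta)\|r_t\|+O(\eta^2).
$$

Since $r_0=0$, we get $\|r_t\|=O(\eta)$. Hence $\max_i\|d_i\|\le\|r\|+\sqrt N|u|=O(\sqrt N\eta)$. For small $N\eta^2$, this keeps all iterates in the chosen neighborhood, so both steps hold by induction. By (11), $\bar\theta^t$, $P_t$ and $v$ each move by $O(\eta^2)$ per round.

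*Step 3: Disagreement.* Let $\omega=\sum_{k\ge1}W^k\tau$. Then $|\omega|\le2/p$ and $\omega=W(\omega+\tau)$. Define $e_i=u_i+2\eta\omega_iv$.

By (10), the local displacements equal $-2\eta\tau_iv$ up to $O(\eta^2)$ in the norm $|\cdot|$. It follows that

$$
e^{t+1}=(W-J)e^t+O(\sqrt N\eta^2)
$$

in that norm. Since $|e^0|=O(\eta)$, we obtain $|e^t|=O(\eta\epsilon_t)$. Therefore

$$
-\frac{2\eta}N\sum_i\tau_iHu_i=\frac{4\eta^2}N(\tau^\top\omega)Hv+O(\eta^2\epsilon_t).
$$

*Step 4: Projection.* Substitute this into (11). By (5), the coefficient of $Hv$ is $-\eta^2\Lambda$. We have $D\pi(\bar\theta^t)=\Pi+O(\eta)$, and the increment of $\bar\theta^t$ is $O(\eta^2)$. Thus

$$
P_{t+1}-P_t=\Pi(\bar\theta^{t+1}-\bar\theta^t)+O(\eta^3).
$$

Since $\Pi\Gamma=0$, this is (9). ∎

We now prove the three parts of Theorem 3. In each, the term $(1-p/2)^t$ of $\epsilon_t$ contributes only $O(\eta^2)$ when summed over all rounds. We call this contribution the *transient*.

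*Part (a).* Let $V_0=V(\theta^0)$. Take $R$ so large that $\{V\le V_0+2\}\cap\mathcal M$ lies in the ball of radius $R-1$. By Lemma 2, $\|\Pi\nabla V\|\ge g>0$ on the compact shell $V_0+1\le V\le V_0+2$. Set $\kappa_1=g/(2R+4)$.

Then $\|a^t\|/N\le\Lambda\eta^2g/2$. On the shell, (9) gives

$$
V(P_{t+1})-V(P_t)\le-\tfrac12\Lambda\eta^2g^2+O(\eta^2\epsilon_t).
$$

For small $N\eta^2$, this is negative apart from the transient. Every round changes $V$ by $O(\eta^2)$, so $V(P_t)\le V_0+1+O(\eta^2)$ for all $t$. Hence $P_t$ never leaves the ball of radius $R-1$. Both claims follow from Lemma 3 and $f_{P_t}=f_{\theta^0}$.

*Part (b).* Choose $\kappa_2$ so that

$$
\kappa_2(\|A\|^2+\|B\|^2)\ge1+|\langle\nabla Q,\nabla V\rangle|\qquad\text{on }\mathcal K .
$$

Run the ratchet of strength $\beta=\kappa_2\Lambda N\eta^2\le\gamma\delta_t$. The vector $\nabla Q=2(A,-B,0,0,0)$ is tangent to $\mathcal M$. By (3) and (9),

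$$
Q(P_{t+1})-Q(P_t)\ge\Lambda\eta^2-O(\eta^2\epsilon_t).
$$

Apart from the transient, this is at least $\Lambda\eta^2/2$. Since $Q$ is bounded on $\mathcal K$, the point $P_t$ leaves $\mathcal K$. At that time $\|\bar\theta^t\|>R$.

*Part (c).* Let $V_1=(V_0+\min_{\mathcal M}V)/2<V_0$. On $\mathcal K\cap\{V\ge V_1\}$ we have $\|\Pi\nabla V\|\ge g'>0$. With $a^t=0$, equation (9) gives

$$
V(P_{t+1})-V(P_t)\ge|\Lambda|\eta^2g'^2-O(\eta^2\epsilon_t).
$$

For small $N\eta^2$, the transient cannot bring $V$ below $V_1$, and the remaining increment is at least $|\Lambda|\eta^2g'^2/2$. Since $V$ is bounded on $\mathcal K$, the point $P_t$ again leaves $\mathcal K$. ∎

*Proof of Corollary 1.* The first claim is part (a). For the second, $s=2\eta G$, so the right side of (4) equals $512G^2N\eta^2/(pq)$. This is at most $\gamma\delta$ by hypothesis, and at most $p/64$ for small $N\eta^2$. Theorem 2 applies. ∎

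## Appendix D. Proof of Proposition 1 (Bounded domain)

Take the scalar model $f_\theta=2\cos(\theta/2)$ with label zero and squared loss, so that $F(\theta)=1+\cos\theta$. Start at the minimizer $\theta^0=\pi$. The adversary sends $z^t=-\theta^{t+1/2}$, which has the receiver's output and norm. Then

$$
\theta^{t+1}=\Phi(\theta^t),\qquad \Phi(\theta)=(1-2\delta)(\theta+\eta\sin\theta).
$$

The map $\Phi$ is increasing and $\Phi(\pi)<\pi$. Also $\Phi(\pi/2)\ge\pi/2$, because $(1-2\delta)\eta\ge\pi\delta$. The iterates therefore decrease to a fixed point $\theta_\infty\in[\pi/2,\pi]$, where

$$
|F'(\theta_\infty)|=\sin\theta_\infty=\frac{2\delta\,\theta_\infty}{(1-2\delta)\eta}\ge\frac{\pi\delta}{\eta}.
$$

In the notation of [1], this instance has $L=G=p=1$, $R=\Theta_B=\pi$ and $\Delta_{\rm scr}=\delta_{\max}=\delta$. Its Proposition 1 gives a residual of $O(\delta^2/\eta^2)$, which this lower bound matches. ∎
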